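# Near-Optimal Uniform Approximation of Unknown Dynamics by Finitely Many Gaussian Process Samples under Fixed Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based safe control with Gaussian process (GP) dynamics requires that one of $N$ sampled functions be uniformly $\epsilon$-close to the unknown dynamics. Prajapat et al. bound the required $N$ through the small ball probability of the prior, a factor that no amount of data reduces. We improve their bound by rescaling the posterior, and we prove lower bounds for all methods that return $N$ functions. We consider a scalar function of bounded kernel norm on a $d$-dimensional cube, observed with sub-Gaussian noise. For every Hölder kernel, every fixed (non-adaptive) design and every $N$, rescaled posterior samples attain the best achievable tolerance up to the square root of a logarithm. For Matérn kernels on space-filling fixed designs the loss is a constant, and we determine the optimal tolerance jointly in $N$ and the number of data points. For a given amount of data, even if collected adaptively, the Matérn bound on $\log N$ drops from order $\epsilon^{-d/\nu}$ to the optimal order $\epsilon^{-d/(\nu+d/2)}$. For the squared exponential kernel on space-filling fixed designs of size $\epsilon^{-2\theta}$, $\theta<1$, we find the leading constant of $\log N$.

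**Key words:** Gaussian processes, sample complexity, minimax lower bounds, reachability, small ball probabilities

## 1 Introduction

Safe control with a learned model needs a set that contains the future state despite model error. For GP models, such a set can be built by bounding the error separately at each time step [2]. This ignores that the same unknown function acts at every step, and the resulting sets can be very large.

Prajapat, Köhler, Lahr, Krause and Zeilinger [1] instead simulate $N$ functions drawn from the GP posterior. Their main theorem shows that, with probability $1-\delta$, one sample is uniformly $\epsilon$-close to the truth once

$$N\ge \frac{\log(\delta/2)}{\log\big(1-e^{-(C_D+\phi(\epsilon))}\big)} .\tag{1}$$

Here $C_D>0$ depends on the data and $\phi$ is the small ball exponent of the *prior*. The same bound, for prior samples, underlies recent work on safe reinforcement learning [3]. For small $\epsilon$, (1) asks for at least about $e^{\phi(\epsilon)}$ samples, however informative the data are. It comes without a lower bound.

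Two extreme cases of the problem are classical. Without data, it is a covering problem for a ball in a reproducing kernel Hilbert space (RKHS). Covering numbers are tied to small ball probabilities by [4,5], with recent refinements in [6]. Their orders are known for Sobolev spaces [7] and for the squared exponential kernel [8]. With $N=1$, the problem is minimax regression in the supremum norm [9].

Between these extremes lies list estimation, for which finite-dimensional asymptotics [10] and general lower-bound techniques [11] are available. Our sampler combines two familiar devices, rescaling the prior [12] and inflating the posterior variance [13]. We show that this sampler is nearly optimal over the whole range of sample and data sizes.

**Improved sample complexity.** We prove a bound that contains (1) as a special case. For fixed designs, it has no term $C_D$ and can be made non-increasing in the data. (Section 3.1)

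**Near-optimality.** For every Hölder kernel, fixed design and $N$, a single determinant formula describes both the best tolerance of any method and the tolerance of GP sampling, up to a square-root logarithmic factor. (Section 3.2)

**Sharp rates.** On space-filling fixed designs, we obtain the exact order of the tolerance for Matérn kernels and the leading constant of $\log N$ for the squared exponential kernel. (Section 3.3)

**Reachable sets.** The reachable set of [1] remains valid with the new sample sizes, as long as the simulated trajectories stay in the modelled domain. (Section 4)

*Notation:* Let $\mathcal Z=[0,1]^d$, and let $\|\cdot\|_\infty$ be the norm of $C(\mathcal Z)$. The Euclidean norm is $|\cdot|$. For a finite tuple $A$ of points, $h(A)$ is the vector of values of a function $h$ and $k[A]$ is the Gram matrix of a kernel $k$. We write $k\preceq k'$ if $k'-k$ is positive semidefinite. The letter $G$ denotes an independent standard Gaussian variable or vector. Constants $c,C>0$ may change from line to line, and $\asymp$ means equality up to such constants. We fix $\delta\in(0,1/2]$ and set $\Lambda=\log(2/\delta)>1$.

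## 2 Problem statement

Following [1], consider the system

$$x(i+1)=f(x(i),u(i))+B_d\big(g^\star(x(i),u(i))+w(i)\big),\tag{2}$$

where $f$ and $B_d$ are known and the scalar function $g^\star$ is unknown. We model $g^\star$ on a box of state–input pairs, normalized to $\mathcal Z$. This is also the domain of the small ball estimates used in [1].

The data are $y_i=g^\star(z_i)+w_i$ at inputs $Z=(z_1,\dots,z_D)$ in $\mathcal Z$. For some filtration, $z_i$ is $\mathcal F_{i-1}$-measurable, $w_i$ is $\mathcal F_i$-measurable, and
$$\mathbb E[e^{\alpha w_i}\mid\mathcal F_{i-1}]\le e^{\alpha^2\lambda^2/2}\qquad\text{for all }\alpha\in\mathbb R,$$
where $\lambda>0$. The design is *fixed* if $Z$ is deterministic, as in the experiments of [1]. Otherwise it is *adaptive*.

**Assumption 1 (Regularity).** The function $g^\star$ belongs to the RKHS $\mathcal H_k$ of a kernel $k\not\equiv0$ on $\mathcal Z$, and $\|g^\star\|_k\le B$ for a known $B>0$. The kernel is Hölder: for some $L_k>0$ and $\gamma\in(0,1]$,
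$$\|k(\cdot,z)-k(\cdot,z')\|_k\le L_k|z-z'|^\gamma .$$

The Hölder condition holds for Matérn and squared exponential kernels. It ensures that $g_0\sim\mathcal{GP}(0,k)$ has continuous paths.

**Rescaled Gaussian process.** For $\tau>0$, the prior $\mathcal{GP}(0,\tau^2k)$ has posterior mean $\mu_\tau=Wy$ and posterior covariance $k_\tau$, where
$$Wy=\tau^2k(\cdot,Z)\big(\tau^2k[Z]+\lambda^2I\big)^{-1}y,\qquad k_\tau(\cdot,z)=\tau^2\big(k(\cdot,z)-Wk(Z,z)\big).$$
The RKHS of $k_\tau$ is $\mathcal H_k$ with the norm [14, App. B]

$$\|h\|_\tau^2=\tau^{-2}\|h\|_k^2+\lambda^{-2}|h(Z)|^2.\tag{3}$$

Given the data, we draw $g^1,\dots,g^N$ independently from $\mathcal{GP}(\mu_\tau,\beta^2k_\tau)$, where $\beta>0$. This is an ordinary GP posterior, with prior covariance $\beta^2\tau^2k$ and noise variance $\beta^2\lambda^2$. The sampler of [1] is the case $\tau=\beta=1$.

**Objective.** We want the event

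$$\min_{n\le N}\|g^n-g^\star\|_\infty<\epsilon\tag{4}$$

to hold with $\epsilon$ as small as possible. For a given design, we compare two quantities.

- $\epsilon_N^{\rm GP}$ is the infimum of all $\epsilon$ for which some deterministic $(\tau,\beta)$ ensures (4) with probability at least $1-\delta$, for every $\|g^\star\|_k\le B$ and every admissible noise.
- $\epsilon_N^\star$ is the infimum of all $\epsilon$ for which *some* randomized rule, mapping the data to $N$ continuous functions, ensures (4) with probability at least $1/2$, for every $\|g^\star\|_k\le B$ under i.i.d. $\mathcal N(0,\lambda^2)$ noise.

By definition, $\epsilon_N^\star\le\epsilon_N^{\rm GP}$.

## 3 Near-optimal sampling of epistemic uncertainty

We now turn to the central question.

> *How small a tolerance can $N$ sampled dynamics guarantee, and could any other $N$ functions do better?*

Section 3.1 gives the upper bound, Section 3.2 shows that it is nearly optimal, and Section 3.3 evaluates it for standard kernels.

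### 3.1 Sample complexity

The constant $C_D$ in (1) pays for shifting a sample by the entire estimation error. It is enough to shift by a function that is uniformly close to this error, which can be much cheaper. The following definition measures that cost.

**Definition 1.** Let $\xi_\tau\sim\mathcal{GP}(0,k_\tau)$ and $r>0$. Define
$$\phi(r)=-\log\Pr(\|g_0\|_\infty<r),\qquad \phi_\tau(r)=-\log\Pr(\|\xi_\tau\|_\infty<r),$$
$$\Delta(g)=\inf\{\|h\|_\tau: h\in\mathcal H_k,\ \|g-h\|_\infty\le r\},\qquad \rho_\tau(r)=\mathbb E\,\Delta(\xi_\tau).$$

We use the following standard facts.

**Lemma 1** ([15,16]). *Let $\xi$ be a centered continuous GP on $\mathcal Z$ with covariance $\Sigma$ and RKHS $\mathcal H$.*

1. *(Shift.) For $h\in\mathcal H$, $\Pr(\|\xi-h\|_\infty<r)\ge e^{-\|h\|_{\mathcal H}^2/2}\Pr(\|\xi\|_\infty<r)$.*
2. *(Anderson.) Shifting $\xi$, or increasing $\Sigma$ in the order $\preceq$, cannot increase $\Pr(\|\xi\|_\infty<r)$.*
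3. *(Concentration.) If $F$ is Borel, $F(\xi)$ is a.s. finite, and $F(g+h)\le F(g)+\|h\|_{\mathcal H}$ for all $g$ and all $h\in\mathcal H$, then $\mathbb Ee^{\alpha(F(\xi)-\mathbb EF(\xi))}\le e^{\alpha^2/2}$ for all real $\alpha$.*
4. *(Bayes' rule at observation zero.) Let $\tilde\xi=\xi-\mathbb E[\xi\mid\xi(A)+tG]$ with $t>0$. For Borel sets $E$,*
$$\mathbb E\big[\mathbf 1_E(\xi)\,e^{-|\xi(A)|^2/2t^2}\big]=\det(I+t^{-2}\Sigma[A])^{-1/2}\Pr(\tilde\xi\in E).$$

The function $\Delta$ is convex. It is lower semicontinuous because RKHS balls are compact in $C(\mathcal Z)$. It is finite on the closure of $\mathcal H_k$, which contains $\xi_\tau$ almost surely, so Lemma 1(3) applies to it. Hence $e^{-\phi_\tau(r)}\le\Pr(\Delta(\xi_\tau)=0)\le e^{-\rho_\tau(r)^2/2}$, that is,

$$\rho_\tau(r)\le\sqrt{2\phi_\tau(r)}.\tag{5}$$

The next lemma separates bias from noise.

**Lemma 2.** *Let Assumption 1 hold, fix $\tau>0$, and put $\eta=Ww$. Then $g^\star-\mu_\tau=\zeta-\eta$ with $\|\zeta\|_\tau\le B/\tau$. Moreover:*

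*(a) For any design, with probability at least $1-\delta/2$,*
$$\|g^\star-\mu_\tau\|_\tau\le B/\tau+\sqrt{\log\det(I+\tau^2\lambda^{-2}k[Z])+2\Lambda}.\tag{6}$$

*(b) For a fixed design, $\mathbb EF(\eta/2)\le\mathbb EF(\xi_\tau)$ for every convex lower semicontinuous $F:C(\mathcal Z)\to[0,\infty]$.*

Appendix A gives the proof. Part (a) is due to Abbasi-Yadkori [17]. Part (b) uses the known domination of sub-Gaussian variables by Gaussian ones in convex order [18–20].

**Theorem 1.** *Let Assumption 1 hold and let $\tau,\beta,r>0$. For $R$ as specified in (a) or (b), set*
$$p=\exp\Big(-\frac{R^2}{2\beta^2}-\phi_\tau(r)\Big)$$
*and suppose that $(1-p)^N\le\delta/2$, for which $N\ge\Lambda/p$ suffices. Then (4) holds with probability at least $1-\delta$ in each of the following cases.*

*(a) The design is arbitrary, $\epsilon=\beta r$, and $R$ is any data-dependent bound with $\Pr(\|g^\star-\mu_\tau\|_\tau\le R)\ge1-\delta/2$, such as (6). Here $N$ may depend on the data.*

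*(b) The design is fixed, $\epsilon=(\beta+2)r$, and $R=B/\tau+2\rho_\tau(r)+\sqrt{8\Lambda}$.*

*In addition, for a fixed design and $\beta=1$, a single sample satisfies, with probability at least $1-\delta$,*
$$\|g^1-g^\star\|_\infty\le\bar\sigma_\tau\big(B/\tau+\sqrt{10\Lambda}\big)+\sqrt5\,\mathbb E\|\xi_\tau\|_\infty,\qquad \bar\sigma_\tau^2=\max_zk_\tau(z,z).\tag{7}$$

*Proof.* We first find, with probability at least $1-\delta/2$ over the data, a function $h$ with $\|h\|_\tau\le R$ and
$$\|g^\star-\mu_\tau-h\|_\infty\le\epsilon-\beta r.$$
In case (a), take $h=g^\star-\mu_\tau$.

In case (b), Lemma 2(b) and Lemma 1(3) give, for $\alpha>0$,
$$\mathbb Ee^{\alpha\Delta(\eta/2)}\le\mathbb Ee^{\alpha\Delta(\xi_\tau)}\le e^{\alpha\rho_\tau(r)+\alpha^2/2}.$$
By Chernoff's bound, $\Delta(\eta/2)<\rho_\tau(r)+\sqrt{2\Lambda}$ with probability at least $1-\delta/2$. On this event, some $h'$ satisfies $\|\eta-h'\|_\infty\le2r$ and $\|h'\|_\tau\le2\rho_\tau(r)+\sqrt{8\Lambda}$. Take $h=\zeta-h'$.

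We finish as in [1]. Condition on data for which $h$ exists. By Lemma 1(1), each sample satisfies $\|g^n-\mu_\tau-h\|_\infty<\beta r$ with probability at least $p$. All $N$ samples fail with probability at most $(1-p)^N\le\delta/2$. The triangle inequality and a union bound give (4).

For (7), write $g^1-g^\star=\xi'+\eta-\zeta$, where $\xi'$ is an independent copy of $\xi_\tau$. Every $h\in\mathcal H_k$ satisfies $\|h\|_\infty\le\bar\sigma_\tau\|h\|_\tau$, so $\|\zeta\|_\infty\le\bar\sigma_\tau B/\tau$. Since $\xi'+2\xi_\tau$ has the law of $\sqrt5\,\xi_\tau$, Lemma 2(b) and Lemma 1(3) give
$$\mathbb Ee^{\alpha\|\xi'+\eta\|_\infty}\le\mathbb Ee^{\alpha\sqrt5\|\xi_\tau\|_\infty}\le \exp\big(\alpha\sqrt5\,\mathbb E\|\xi_\tau\|_\infty+5\alpha^2\bar\sigma_\tau^2/2\big).$$
Chernoff's bound completes the proof. ∎

To recover (1), take $\tau=\beta=1$ and $R^2=2C_D$ in case (a), which is allowed by [1, Lemma 2], and use $\phi_1\le\phi$.

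For the same sampler, case (b) and (5) give
$$\log(1/p)\le\tfrac32B^2+13\,\phi_1(\epsilon/3)+12\Lambda .$$
This bound contains no $C_D$, and it cannot increase when design points are added. The argument for case (b) is related to the analysis of randomly centered small balls in quantization [21].

**Remark 1 (Rescaling is necessary).** For $\tau=\beta=1$, Lemma 1(2) and 1(4) show that, given the data, a sample is $\epsilon$-close with probability at most
$$e^{-\phi_1(\epsilon)}\le\det(I+\lambda^{-2}k[Z])^{1/2}e^{-\phi(\epsilon)}.$$
For a given dataset, no sharper analysis of that sampler can therefore remove the factor $e^{\phi(\epsilon)}$ as $\epsilon\to0$.

### 3.2 Near-optimality for fixed designs

For integers $m\ge1$, let $\Sigma_m$ be the covariance $k_\tau$ at $\tau=B/\sqrt m$. Comparing the norms (3) gives

$$\tfrac m{m'}\Sigma_m\preceq\Sigma_{m'}\preceq\Sigma_m\qquad(m\le m').\tag{8}$$

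Define
$$V_m=\max_{A\in\mathcal Z^m}\big(\det\Sigma_m[A]\big)^{1/(2m)},\qquad v_N=\sup_{m\ge1}N^{-1/m}V_m\in(0,\infty).$$
The form of $v_N$ parallels the formula for entropy numbers of diagonal operators [22]. Our lower bounds use the following list version of a standard change-of-measure argument.

**Lemma 3.** *Let the noise be i.i.d. $\mathcal N(0,\lambda^2)$ and the design arbitrary. Let $\pi$ be a probability measure on $\{\|g\|_k\le B\}$ such that*

- *$|g(Z)|^2\le\lambda^2Q$ for every $g$ in its support and every possible $Z$;*
- *every open ball of radius $\epsilon$ in $C(\mathcal Z)$ has $\pi$-mass at most $p_0$.*

*If $Np_0e^Q<1/4$, then $\epsilon_N^\star\ge\epsilon$.*

*Proof.* Fix a rule, and let $S_g$ be the event that one of its outputs is within distance less than $\epsilon$ of $g$. The likelihood ratio of $g^\star=g$ against $g^\star=0$ is
$$\mathsf L_g=\exp\big(\lambda^{-2}g(Z)^\top y-|g(Z)|^2/2\lambda^2\big).$$
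Since $\mathsf L_g^2=\mathsf L_{2g}\,e^{|g(Z)|^2/\lambda^2}$, we have $\mathbb E_0\mathsf L_g^2\le e^Q$. By Cauchy–Schwarz and Fubini,
$$\int{\Pr}_g(S_g)\,d\pi(g)\le e^{Q/2}\Big(\mathbb E_0\int\mathbf 1_{S_g}\,d\pi(g)\Big)^{1/2}\le\sqrt{Np_0e^Q}<\tfrac12 .$$
So the rule succeeds with probability below $1/2$ for some admissible $g$. ∎

We can now state the main result.

**Theorem 2 (Near-optimality).** *Let Assumption 1 hold. For every fixed design and every $N\ge1$,*

$$\frac{v_N}{11}\ \le\ \epsilon_N^\star\ \le\ \epsilon_N^{\rm GP}\ \le\ C\Lambda^{5/2}\,v_N\sqrt{\log\Big(e+\frac{BL_k}{v_N}\Big)},\tag{9}$$

*where $C$ depends only on $d$ and $\gamma$. In particular,*
$$\epsilon_N^{\rm GP}\le C\Lambda^{5/2}\,\epsilon_N^\star\sqrt{\log(e+BL_k/\epsilon_N^\star)} .$$

*Proof.* The lower bound is a volume argument. For the upper bound, we select $\tau$ and a set of auxiliary points by one joint maximization, and then apply Theorem 1. Determinant maximization is a classical selection principle, used for kernels in [14,23]. Here the amplitude $\tau$ is tied to the number of selected points.

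*Step 1: lower bound.* Take $m$ with $V_m>0$ and a maximizing tuple $A$. Let $\pi$ be the law of
$$g=\Sigma_m(\cdot,A)\,\Sigma_m[A]^{-1/2}U,\qquad U\text{ uniform on }[-1,1]^m .$$
For $\tau=B/\sqrt m$ we have $\|g\|_\tau^2=|U|^2\le m$. By (3), $\|g\|_k\le B$ and $|g(Z)|^2\le\lambda^2m$.

The vector $g(A)=\Sigma_m[A]^{1/2}U$ has density at most $(2V_m)^{-m}$. Thus Lemma 3 applies with $Q=m$ and $p_0=(\epsilon/V_m)^m$. It gives
$$\epsilon_N^\star\ge e^{-1}(4N)^{-1/m}V_m\ge N^{-1/m}V_m/11.$$

*Step 2: selection.* Put $\kappa=13\Lambda^2$ and $t=\kappa v_N$. For a tuple $A$ of length $m\ge0$, with repetitions allowed, define
$$X_A=t^{-2}\Sigma_{m+1}[A],\qquad\Psi(A)=2^{-m}\det(I+X_A),$$
with $\Psi(\emptyset)=1$. By (8), every subtuple $S$ of length $j\ge1$ satisfies
$$\det\Sigma_{m+1}[S]\le\det\Sigma_j[S]\le N^2v_N^{2j}.$$
Expansion in principal minors therefore yields

$$\det(I+xX_A)\le N^2(1+x/\kappa^2)^m\qquad(x>0).\tag{10}$$

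Taking $x=1$ shows that $\Psi(A)\to0$ uniformly as $m\to\infty$. By compactness, $\Psi$ has a maximizer $A$.

From now on, $m$ is the length of this maximizer, $X=X_A$ and $\tau=B/\sqrt{m+1}$. Decompose
$$\xi_\tau=h+\tilde\xi,\qquad h=\mathbb E[\xi_\tau\mid\xi_\tau(A)+tG],$$
and let $\tilde\sigma^2(z)$ be the variance of $\tilde\xi(z)$.

*Step 3: adding a point.* For $z\in\mathcal Z$, (8) and the Schur complement formula give
$$\Psi(A)\ge\Psi((A,z))\ge\frac12\Big(\frac{m+1}{m+2}\Big)^{m+1}\Psi(A)\Big(1+\frac{\tilde\sigma^2(z)}{t^2}\Big).$$
Hence $\tilde\sigma^2(z)\le(2e-1)t^2\le5t^2$.

The covariance of $\tilde\xi$ is $\preceq B^2k$, so its canonical metric is at most $BL_k|z-z'|^\gamma$. Dudley's entropy bound [16] and $t\ge v_N$ give
$$\begin{aligned}\mathbb E\|\tilde\xi\|_\infty&\le\sqrt5\,t+C\int_0^{2\sqrt5t}\sqrt{d\log\big(1+\sqrt d\,(BL_k/x)^{1/\gamma}\big)}\,dx\\&\le Ct\sqrt{\log(e+BL_k/v_N)}=:r/3 .\end{aligned}$$
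If $m=0$, then $\tilde\xi=\xi_\tau$ and $B/\tau=1$, so (7) proves the upper bound. We may thus assume $m\ge1$.

*Step 4: deleting a point.* Let $X_{-i}$ be $X$ without row and column $i$. By maximality and (8),
$$\Psi(A)\ge2^{-(m-1)}\det(I+X_{-i}).$$
By Cramer's rule, this says $((I+X)^{-1})_{ii}\le1/2$. Summing over $i$, the eigenvalues $\vartheta_i$ of $X$ satisfy $\sum_i\vartheta_i/(1+\vartheta_i)\ge m/2$.

Concavity gives $\log(1+(\kappa^2-1)x)\ge2x\log\kappa$ on $[0,1]$. Therefore
$$\log\frac{\det(I+\kappa^2X)}{\det(I+X)}=\sum_i\log\Big(1+(\kappa^2-1)\frac{\vartheta_i}{1+\vartheta_i}\Big)\ge m\log\kappa .$$
Combining this with (10) at $x=\kappa^2$ yields

$$\det(I+X)\le N^2(2/\kappa)^m.\tag{11}$$

*Step 5: applying Theorem 1.* By Markov's inequality, $\Pr(\|\tilde\xi\|_\infty<r)\ge2/3$. Lemma 1(4) and (11) then give
$$e^{\phi_\tau(r)}\le\tfrac32N(2/\kappa)^{m/2}.$$

Next, $\mathbb E\|h\|_\tau^2=\operatorname{tr}\big(X(I+X)^{-1}\big)\le m$. So with probability at least $1/3$, both $\|h\|_\tau\le\sqrt{3m}$ and $\|\tilde\xi\|_\infty<r$ hold. On this event $\Delta(\xi_\tau)\le\sqrt{3m}$. The lower tail in Lemma 1(3) now implies
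$$\rho_\tau(r)\le\sqrt{3m}+\sqrt{2\log3}.$$

Consequently, $R\le11\sqrt{m\Lambda}$ in Theorem 1(b). With $\beta=11\sqrt\Lambda$,
$$\Lambda/p\le\tfrac32\Lambda N(2e/\kappa)^{m/2}\le\tfrac32\sqrt{2e/13}\,N\le N .$$
Thus $\epsilon_N^{\rm GP}\le(\beta+2)r$, which proves (9).

The last claim follows from $v_N\le11\epsilon_N^\star$, because $x\mapsto x\sqrt{\log(e+BL_k/x)}$ is increasing. ∎

Both tolerances in (9) refer to the same $N$, so nothing is lost in the exponent of the sample size. The theorem needs neither eigenvalue decay nor regularity of the design. The selection in Step 2 does not use the measurements, but we do not claim that it is computationally efficient. Theorem 1 remains valid for any other choice of $(\tau,\beta)$.

### 3.3 Sample complexity rates

Call a design with $D\ge1$ points *space-filling* if every point of $\mathcal Z$ lies within $c_ZD^{-1/d}$ of a design point. Regular grids are an example. In this subsection and Appendix B, constants may depend on $k,d,B,\lambda,c_Z,\delta$, but not on $N$ or $D$.

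**Theorem 3 (Matérn kernels).** *Let Assumption 1 hold with a Matérn kernel of smoothness $\nu>0$. Set*
$$s=\nu+d/2,\qquad b=\log(eND),\qquad b_D=D^{d/(2s+d)}.$$
*For every space-filling fixed design and every $N\ge1$,*

$$\epsilon_N^\star\asymp\epsilon_N^{\rm GP}\asymp\begin{cases}b^{-s/d},&b\ge b_D,\\[2pt] D^{-\nu/(2s)}\,b^{-d/(4s)}\sqrt{\log(e\,b_D/b)},&b\le b_D.\end{cases}\tag{12}$$

*The lower bound holds for every fixed design of size $D$. If $\log N\ge Cb_D$ for a sufficiently large $C$, then $\epsilon_N^\star\asymp\epsilon_N^{\rm GP}\asymp(\log N)^{-s/d}$ for every design of size $D$, including adaptive ones.*

The upper bound relies on the next lemma, proved in Appendix A. It dominates the posterior by a stationary process with a shorter length scale.

**Lemma 4.** *Consider a Matérn kernel and a space-filling design. For real $m\in[1,D]$, put $\tau=B/\sqrt m$, $\ell=(m/D)^{1/(2s)}$ and $\varsigma^2=\ell^{2\nu}/m$. Then $k_\tau\preceq C\varsigma^2\,k(\cdot/\ell,\cdot/\ell)$ on $\mathcal Z$.*

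*Proof of Theorem 3.* For real $m\ge1$, let
$$M(m)=\max\{m,(D/m)^{d/(2s)}\},\qquad\psi(m)=M(m)^{-\nu/d}\sqrt{\frac{\log(eM(m)/m)}{m}} .$$
The right side of (12) is of order $\psi(b)$. Also, $\psi(m)\asymp\psi(m')$ whenever $m\asymp m'$.

*Small balls.* We claim that, for $\tau=B/\sqrt m$,

$$\phi_\tau(C\psi(m))\le m.\tag{13}$$

If $m\ge b_D$, then $\psi(m)=m^{-s/d}$. Lemma 1(2) and [24, Lemma 3] give, for every design,
$$\phi_\tau(r)\le\phi(r/\tau)\le C(\tau/r)^{d/\nu}.$$
This proves (13) in that case.

If $m<b_D$, then $\ell^{-d}=M(m)$ in Lemma 4. Cover $[0,1/\ell]^d$ by $\lceil1/\ell\rceil^d$ unit cubes. The Gaussian correlation inequality [25] states that symmetric convex events are positively correlated under a centered Gaussian law. Together with Lemma 4, Lemma 1(2) and stationarity, it gives
$$\phi_\tau(C\varsigma x)\le\lceil1/\ell\rceil^d\phi(x)\le CM(m)e^{-cx^2}\qquad(x\ge1).$$
The last step uses the Gaussian tail of $\|g_0\|_\infty$. Taking $x=C\sqrt{\log(eM(m)/m)}$ proves (13).

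*Upper bound.* Apply Theorem 1(b) with $\beta=1$, together with (5) and (13). For some constant $C_1$, it yields tolerance $C\psi(m)$ whenever $\log N\ge C_1m$ and $m\ge1$. If $\log N\ge C_1\log(eD)$, choose $m=\log N/C_1\asymp b$.

Otherwise, choose $m=\log(eD)\asymp b$, and note that $m\le D$. Lemma 4 gives $\bar\sigma_\tau\le C\varsigma$. A union bound over the unit cubes gives $\mathbb E\|\xi_\tau\|_\infty\le C\varsigma\sqrt m$. By (7), one sample attains tolerance
$$C\varsigma\sqrt m=C(m/D)^{\nu/(2s)}\asymp\psi(m).$$

*Lower bound.* Let $M=M(b)$, $q=\lceil M/b\rceil+1$ and $j=\lceil4b/\log q\rceil$. Since $2\le q\le eD$,
$$4b\le j\log q\le5b,\qquad jq\le22M,\qquad\log q\asymp\log(eM/b).$$
Partition $\mathcal Z$ into $M'$ congruent cubes, with $44M\le M'\le CM$. At least half of them contain at most $2D/M'$ design points in their interior. Arrange $jq$ such cubes into $j$ groups of size $q$.

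In each group, choose one cube uniformly and independently. Place in it a rescaled copy of a fixed smooth bump, supported in its interior, of height $a=c_0\psi(b)$. Let $g$ be the sum of these $j$ bumps and $\pi$ its law. Then $ja^2\le Cc_0^2M^{-2\nu/d}$.

Disjointness of the supports gives $\|g\|_{H^i}^2\le Cja^2M^{2i/d-1}$ for integers $0\le i\le\lceil s\rceil$. Interpolation extends this to order $s$. The Matérn RKHS is the Sobolev space $H^s$ with an equivalent norm, so
$$\|g\|_k^2\le Cc_0^2,\qquad|g(Z)|^2\le\frac{2ja^2D}{M'}\le Cc_0^2DM^{-2s/d}\le Cc_0^2\,b .$$
For small $c_0$, these are at most $B^2$ and $\lambda^2b$, respectively.

Distinct realizations of $g$ are at distance at least $a$. An open ball of radius $a/2$ thus has mass at most $q^{-j}\le e^{-4b}$. Since $Ne^{-4b}e^b<1/4$, Lemma 3 gives $\epsilon_N^\star\ge a/2$.

*Adaptive designs.* If $b\ge b_D$, use any $jq$ cubes in the construction above. Every possible $Z$ satisfies $|g(Z)|^2\le Da^2\le c_0^2b$, so the lower bound persists.

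For the upper bound, let $m\ge b_D$, $\tau=B/\sqrt m$ and $r=Cm^{-s/d}$, so that $\phi_\tau(r)\le\phi(r/\tau)\le m$. Lemma 1(4), applied to $\tau g_0$ and the ball of radius $r$, gives for every $Z$
$$\log\det(I+\tau^2\lambda^{-2}k[Z])\le2\phi(r/\tau)+Dr^2/\lambda^2\le Cm .$$
By (6) and Theorem 1(a) with $\beta=1$, tolerance $r$ is attained once $\log N\ge C_2m$. Take $m=\log N/C_2$. Finally, $b\asymp\log N$ in this range. ∎

For fixed $D$ and $\epsilon\to0$, Theorem 3 gives
$$\log N\asymp\epsilon^{-d/(\nu+d/2)},$$
compared with $\mathcal O(\epsilon^{-d/\nu})$ in [1, Corollary 1]. The new exponent is the classical entropy exponent [7], and it is below $2$ in every dimension.

The second line of (12) describes how data and samples substitute for each other. When $N$ is at most polynomial in $D$, it reduces to the classical rate $(\log D/D)^{\nu/(2s)}$ [9], which one rescaled sample already attains. Beating that order requires superpolynomially many functions, whatever method produces them.

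**Remark 2 (The logarithm in Theorem 2).** For Matérn kernels on space-filling designs, Hadamard's inequality, (8) and Lemma 4 give $v_1\le CD^{-\nu/(2s)}$. By (12), $\epsilon_1^\star$ exceeds this by a factor of order $(\log D)^{\nu/(2s)}$. As $\nu\to\infty$, this exponent tends to $1/2$. Hence the square root in (9) cannot be replaced by a smaller power for all kernels.

For the squared exponential kernel, the logarithmic factor does not affect the leading term of $\log N$.

**Corollary 1 (Squared exponential kernel).** *Let Assumption 1 hold with $k(z,z')=e^{-|z-z'|^2/2\ell_0^2}$. Let $\epsilon\to0$ along space-filling fixed designs with*
$$\frac{\log D}{2\log(1/\epsilon)}\to\theta\in[0,1).$$
*Then the least $N$ with $\epsilon_N^\star\le\epsilon$ and the least $N$ with $\epsilon_N^{\rm GP}\le\epsilon$ both satisfy*

$$\log N=\big(1-\theta^{d+1}+o(1)\big)\,\frac{2^d}{(d+1)!}\,\frac{(\log(1/\epsilon))^{d+1}}{(\log\log(1/\epsilon))^d}.\tag{14}$$

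Appendix B gives the proof. The bound in [1] is $\mathcal O((\log(1/\epsilon))^{d+1})$. The order in (14) is that of the metric entropy found by Kühn [8]. The corollary adds the exact effect of the data, the factor $1-\theta^{d+1}$, and shows that independent GP samples attain it.

## 4 Sampling-based reachable set

The reachable set of [1] uses the distribution of the samples only through the event (4). We record the consequence, repeating the short argument of [1, Theorem 2]. For an input sequence $u$, simulate
$$x_0^n=x(0),\qquad x_{i+1}^n=f(x_i^n,u(i))+B_d\,g^n(x_i^n,u(i)).$$

**Corollary 2 (Reachable set).** *Let Assumption 1 hold, let $f+B_dg^\star$ be $L$-Lipschitz in $x$, and let $|w(i)|\le\bar w$ for all $i$. Choose $(N,\epsilon,\tau,\beta)$ as in Theorem 1. With probability at least $1-\delta$, the following holds simultaneously for all initial states and inputs whose simulated pairs $(x_i^n,u(i))$ remain in $\mathcal Z$:*
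$$\min_{n\le N}|x(i)-x_i^n|\le|B_d|\,(\epsilon+\bar w)\sum_{j=0}^{i-1}L^j\qquad\text{for all }i .$$

*Proof.* On the event (4), fix an $\epsilon$-close sample $g^n$. Adding and subtracting $B_d\,g^\star(x_i^n,u(i))$ gives
$$|x(i+1)-x_{i+1}^n|\le L|x(i)-x_i^n|+|B_d|(\epsilon+\bar w).$$
Induction on $i$ proves the claim. ∎

The same proof applies to any $\epsilon>\epsilon_N^{\rm GP}$ with its corresponding parameters. The rates of Section 3.3 therefore bound the epistemic part of the tube radius.

## 5 Conclusion

For Hölder kernels and fixed designs, $N$ samples from a rescaled GP posterior approximate the unknown dynamics uniformly almost as well as any $N$ functions computed from the same data. On space-filling fixed designs, the tolerance is optimal up to constants for Matérn kernels. For the squared exponential kernel, $\log N$ is optimal to leading order in the regime of Corollary 1.

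Three questions remain open. We do not know whether the logarithmic gap between $\epsilon_N^{\rm GP}$ and $\epsilon_N^\star$ is needed for general kernels. For adaptive designs, we proved optimality only for Matérn kernels with $\log N\ge Cb_D$. Finally, our lower bounds concern uniform closeness, so reachable sets that avoid this requirement may need fewer samples.

## Appendix A. Proofs of the auxiliary lemmas

*Proof of Lemma 2.* The normal equations of kernel ridge regression read
$$\langle Wy,h\rangle_\tau=\lambda^{-2}y^\top h(Z)\qquad\text{for all }h\in\mathcal H_k.$$
For $\zeta=g^\star-Wg^\star(Z)$, they give
$$\langle\zeta,h\rangle_\tau=\tau^{-2}\langle g^\star,h\rangle_k\le(B/\tau)\|h\|_\tau.$$
Hence $\|\zeta\|_\tau\le B/\tau$.

(a) In our notation, the self-normalized martingale inequality [17, Ch. 3] states that, with probability at least $1-\delta/2$,
$$\|Ww\|_\tau^2\le\log\det(I+\tau^2\lambda^{-2}k[Z])+2\Lambda.$$
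The triangle inequality gives (6).

(b) Sharp one-dimensional comparison constants are studied in [19,20]. We include a short proof with constant $2$.

Let $Y$ satisfy $\mathbb Ee^{\alpha Y}\le e^{\alpha^2/2}$ for all $\alpha$, so that $\mathbb EY=0$. For $t\ge0$, use $x_+\le e^{\alpha x-1}/\alpha$ with $\alpha=1+t$ to obtain
$$\mathbb E(Y-t)_+\le e^{-(1+t^2)/2}.$$
Jensen's inequality for the density $xe^{-x^2/2}$ on $(0,\infty)$ gives
$$\mathbb E(2G-t)_+=\sqrt{\tfrac2\pi}\,e^{-t^2/8}\int_0^\infty xe^{-x^2/2}e^{-tx/2}\,dx\ge\sqrt{\tfrac2\pi}\,e^{-t^2/8-t\sqrt{\pi/8}} .$$
The logarithm of the ratio of the second bound to the first is
$$\tfrac12\log\tfrac{2e}\pi+\tfrac38t^2-t\sqrt{\pi/8}\ \ge\ \tfrac12\log\tfrac{2e}\pi-\tfrac\pi{12}>0 .$$
Thus $\mathbb E(Y-t)_+\le\mathbb E(2G-t)_+$ for $t\ge0$. Applying this to $-Y$ and using $\mathbb EY=0$ covers $t<0$. These inequalities and equality of the means characterize the convex order. So $\mathbb E\chi(Y)\le\mathbb E\chi(2G)$ for every convex $\chi$.

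By monotone approximation, we may assume that $F$ is convex and Lipschitz. Since the design is fixed, $W$ is deterministic. As in the tensorization argument of [19], replace $w_D,\dots,w_1$ in turn by independent variables $2\lambda G_i$, conditioning on $\mathcal F_{i-1}$ at step $i$. This yields
$$\mathbb EF(\eta/2)\le\mathbb EF(\lambda WG).$$
Finally, $\xi_\tau$ has the law of $\lambda WG+\tau(g_0-Wg_0(Z))$, where the second summand is centered and independent of $G$. Jensen's inequality gives $\mathbb EF(\lambda WG)\le\mathbb EF(\xi_\tau)$. ∎

*Proof of Lemma 4.* Let $\ell_Z$ be the fill distance of the design. The sampling inequality [26, Theorem 4.1] states that, for real $s>d/2$ and $\ell_Z$ below a constant,
$$\|h\|_{L^2(\mathcal Z)}^2\le C\big(\ell_Z^{2s}\|h\|_{H^s(\mathcal Z)}^2+\ell_Z^d|h(Z)|^2\big).$$
For larger $\ell_Z$, the inequality is trivial after enlarging $C$.

Since $\ell_Z\le c_ZD^{-1/d}$ and $2s>d$, both $\ell_Z^{2s}$ and $\ell_Z^d$ are at most $C/D$. With $\ell^{2s}=m/D$ and (3), we get
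$$\|h\|_{L^2(\mathcal Z)}^2+\ell^{2s}\|h\|_{H^s(\mathcal Z)}^2\le CD^{-1}\|h\|_\tau^2 .$$
Extend $h$ to $\mathbb R^d$ by Stein's extension operator, which is bounded on both $L^2$ and $H^s$. The kernel $k(\cdot/\ell,\cdot/\ell)$ has spectral density comparable to $\ell^d(1+\ell^2|\omega|^2)^{-s}$. The squared norm of $h$ in its RKHS is therefore at most
$$C\ell^{-d}\int|\hat h(\omega)|^2(1+\ell^2|\omega|^2)^s\,d\omega\le\frac{C}{D\ell^d}\|h\|_\tau^2=C\varsigma^2\|h\|_\tau^2 .$$
For any kernel $\Sigma$, the quantity $a^\top\Sigma[A]a$ is the supremum of $(a^\top h(A))^2$ over its unit RKHS ball. The norm inequality thus implies the claimed kernel inequality. ∎

## Appendix B. Proof for the squared exponential kernel

*Proof of Corollary 1.* Let $\Gamma(\epsilon)=\sup_mm\log(V_m/\epsilon)$. Then $v_N\le\epsilon$ if and only if $\log N\ge\Gamma(\epsilon)$. By Theorem 2, for small $\epsilon$, both values of $\log N$ lie between $\Gamma(11\epsilon)$ and $1+\Gamma(\epsilon/\log(1/\epsilon))$. It suffices to prove (14) for $\Gamma(\epsilon)$.

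Put $\mathcal L=\log(1/\epsilon)$ and $P=\lfloor2\mathcal L/\log\mathcal L\rfloor$. For a multi-index $j$, let $|j|$ denote its total degree. Stirling's formula gives, uniformly for integers $0\le q\le2P$,

$$\tfrac12\log q!=(q/P)\mathcal L+o(\mathcal L),\qquad q=o(\mathcal L).\tag{15}$$

Counting multi-indices gives
$$S:=\sum_{|j|\le P}\big(1-\max\{\theta,|j|/P\}\big)=\int_\theta^1\#\{j:|j|\le xP\}\,dx=\big(1-\theta^{d+1}+o(1)\big)\frac{P^d}{(d+1)!}.$$
We show that $\Gamma(\epsilon)=\mathcal LS+o(\mathcal LP^d)$, which is (14). Both directions use the expansion
$$k(z,z')=\sum_j\frac{\varphi_j(z)\varphi_j(z')}{\ell_0^{2|j|}\,j!},\qquad\varphi_j(z)=e^{-|z|^2/2\ell_0^2}z^j .$$

*Lower bound.* Let $J=\{j:|j|\le P\}$, $m=\#J$, $A=(j/P)_{j\in J}$ and $\tau=B/\sqrt m$. Since $|\varphi_j|\le1$ on $\mathcal Z$, every $h=\sum_{j\in J}a_j\varphi_j$ satisfies
$$\|h\|_\tau^2\le\sum_{j\in J}a_j^2Q_j,\qquad Q_j=m\ell_0^{2|j|}j!/B^2+mD/\lambda^2 .$$
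Hence $\Sigma_m\succeq\sum_{j\in J}\varphi_j\otimes\varphi_j/Q_j$. With $\Phi=(\varphi_j(j'/P))_{j,j'\in J}$, it follows that
$$V_m^m\ge|\det\Phi|\prod_{j\in J}Q_j^{-1/2}.$$

To bound $\det\Phi$, factor out the Gaussian weights. Then replace each monomial $z^j$ by the Newton polynomial $\prod_{i\le d}\prod_{0\le q<j_i}(z_i-q/P)$. This change of basis is unitriangular. The resulting matrix is triangular, with diagonal entries $j!/P^{|j|}\ge e^{-dP}$. Thus $|\det\Phi|\ge e^{-CPm}$.

By (15) and $j!\le|j|!$, uniformly in $j\in J$,
$$\tfrac12\log Q_j\le\mathcal L\max\{\theta,|j|/P\}+o(\mathcal L).$$
Therefore $\Gamma(\epsilon)\ge\mathcal LS-o(\mathcal LP^d)$.

*Upper bound.* Fix $m$ and $A\in\mathcal Z^m$, and let $\vartheta_1\ge\dots\ge\vartheta_m$ be the eigenvalues of $\Sigma_m[A]$. We must bound $\sum_i\log(\sqrt{\vartheta_i}/\epsilon)$.

List the multi-indices by increasing degree, and let $q_i$ be the degree of the $i$-th one. The terms of $k$ with degree below $q_i$ form a kernel of rank less than $i$. The remaining terms have diagonal at most $T_{q_i}$, where
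$$T_q=\sum_{q'\ge q}\frac{(d/\ell_0^2)^{q'}}{q'!}\le\frac{C^{q+1}}{q!}.$$
Since $\Sigma_m\preceq(B^2/m)k$, the min–max principle and a trace bound give $\vartheta_i\le B^2T_{q_i}$.

By (15) and monotonicity of $T_q$, each summand with $q_i>2P$ is at most $-\mathcal L/2$ for small $\epsilon$. There are $\mathcal O(P^d)$ other summands, each at most $\mathcal L(1-q_i/P)+o(\mathcal L)$. So the sum is negative unless $m\le CP^d$, and we may assume $\log m=o(\mathcal L)$.

The squared exponential RKHS embeds continuously in every Matérn RKHS. By (3) and Lemma 4, applied with $m=1$, we get $\max_z\Sigma_1(z,z)\le C_\nu D^{-\nu/(\nu+d/2)}$ for every $\nu>0$. Since $\vartheta_i\le m\max_z\Sigma_1(z,z)$ and $\nu$ is arbitrary, each summand is also at most $\mathcal L(1-\theta)+o(\mathcal L)$.

Taking the smaller of the two bounds for each $i$ and discarding negative terms yields $\Gamma(\epsilon)\le\mathcal LS+o(\mathcal LP^d)$. ∎
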